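\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\NNF}{\textsf{NNF}}
\newcommand{\DNNF}{\textsf{DNNF}}
\newcommand{\wDNNF}{\textsf{wDNNF}}
\newcommand{\OBDD}{\textsf{OBDD}}
\newcommand{\AND}{\textsf{AND}}
\newcommand{\OR}{\textsf{OR}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\p}{\mathbf{p}}

\begin{document}

\title{Lower Bounds on Read-$k$ Relaxations of DNNF\\ for Pseudo-Boolean Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
De Colnet exhibited pseudo-Boolean (PB) constraints on $n$ variables that need size $2^{\Omega(\sqrt n)}$ in decomposable negation normal form ({\DNNF}). These constraints become easy once a variable may be read twice. We prove lower bounds for syntactically read-$k$ circuits in negation normal form, of which {\DNNF} is the case $k=1$. For every fixed $\delta>0$, we construct explicit PB-constraints that need size $2^{\Omega(n/k)}$, for all $k$ at once, whenever the circuit is weakly decomposable on at least $\delta n$ variables. Negation is unrestricted on the other variables. For these constraints the exponent is optimal up to a constant factor when $k\le n/\log n$. For each fixed $k$ we also obtain a $2^{\Omega(n)}$ bound with no decomposability assumption. Finally, an upper bound for arbitrary weights shows that the worst-case size of weakly decomposable read-$k$ circuits for PB-constraints is $2^{\Theta(n/k)}$ when $k\le n^{1/7}$.
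\end{abstract}

\section{Introduction}

A pseudo-Boolean constraint, or PB-constraint, is a linear inequality with integer coefficients over $0/1$ variables. Such constraints are also known as threshold functions and knapsack constraints. To pass one to a SAT solver, it is common to compile it into a circuit and translate the circuit into clauses. The structure of the circuit determines how well the clauses propagate, and its size determines how many there are.

A standard target of this compilation is {\DNNF}, in which the two sides of a conjunction share no variable. This requirement can be relaxed. In a \emph{weakly} decomposable circuit ({\wDNNF}), the two sides may share a variable as long as they do not use it with opposite signs \cite{Akshay}. These circuits support the same queries and transformations of the knowledge compilation map as {\DNNF} \cite{IK}. Every PB-constraint has a {\wDNNF} of polynomial size, because monotone threshold functions have small monotone circuits \cite{BW}. We ask how much sharing a small circuit needs. We measure it by the number $k$ of times a variable can be read, as is done for branching programs \cite{BRS} and for monotone circuits \cite{Jukna}.

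The case $k=1$ has been studied repeatedly. For ordered binary decision diagrams ({\OBDD}s), there are PB-constraints that need size $2^{\Omega(\sqrt n)}$ \cite{Hosaka}, and even $2^{\Omega(n^{1-\varepsilon})}$ \cite{TNY}, under every variable order. De Colnet \cite{dC} proved a $2^{\Omega(\sqrt n)}$ bound for {\DNNF}. Recently, Pelleriti and Pokutta \cite{PP} constructed knapsack polytopes of extension complexity $2^{\Omega(n)}$. Small {\DNNF}s give small extended formulations \cite{CDD}, so their result implies a $2^{\Omega(n)}$ bound for {\DNNF}.

Neither family of hard instances for {\DNNF} resists a constant number of reads. The weights in \cite{dC} have two non-zero binary digits, and those in \cite{PP} have a bounded number of non-zero digits in base four. By Lemma~\ref{lem:digits} below, both families have polynomial-size read-$O(1)$ {\wDNNF}s. Our main theorem gives constraints that stay hard for far larger $k$. Call a variable $v$ \emph{conflict-free} if no conjunction has $v$ on one side and $\neg v$ on the other.

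\begin{theorem}\label{thm:lower}
Fix a rational $0<\delta\le 1/4$. There are a constant $c>0$ and PB-constraints $f_n$ on $n$ variables, with weights below $2^n$ and computable in time polynomial in $n$, with the following property. For all large $n$ and all $k\ge1$, a read-$k$ {\NNF} encoding $f_n$ has size at least $2^{cn/k}$ if either
\begin{enumerate}
\item[(a)] at least $\delta n$ variables are conflict-free in it, or
\item[(b)] $k\le\log(1/\delta)-1$.
\end{enumerate}
\end{theorem}

Part (a) covers {\DNNF}s, {\wDNNF}s and monotone circuits. It also covers circuits that use negation freely on, say, $99\%$ of the variables, whichever these are. Since $\delta$ is arbitrary, part (b) gives for each fixed $k$ a $2^{\Omega(n)}$ bound for all read-$k$ {\NNF}s. These include nondeterministic syntactic read-$k$ branching programs. The case $k=1$ of these bounds follows from \cite{PP}; the contribution is the range $k\ge2$.

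The exponent in part (a) has the right order, as our second theorem shows.

\begin{theorem}\label{thm:upper}
Let $1\le k\le n$. Every PB-constraint on $n\ge2$ variables has a read-$k$ {\wDNNF} of size
\begin{enumerate}
\item[(a)] $O(kn^2\,2^{b/k})$, if its weights have absolute value below $2^b$;
\item[(b)] $2^{n/k+O(k^2\sqrt n\log n)}$, whatever its weights.
\end{enumerate}
\end{theorem}

So the smallest read-$k$ {\wDNNF} of $f_n$ has size $2^{\Theta(n/k)}$ for all $k\le n/\log n$, and polynomial size is reached exactly when $k=\Omega(n/\log n)$. For $k\le n^{1/7}$, the worst case over all PB-constraints is also $2^{\Theta(n/k)}$.

The rectangle method of \cite{dC} extends to read-$k$ circuits along the lines of \cite{BRS,BJS}. This is how we prove Theorem~\ref{thm:lower}(b), but it loses a factor exponential in $k$ in the exponent. For part (a) we argue differently. We attach many non-models to a typical model that meets the threshold exactly, and show that a piece of the circuit which ignores many variables can usually reject only a few of them.

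\section{Preliminaries}

\paragraph{Conventions of notation.}
Logarithms are in base two, and $[n]=\{1,\dots,n\}$. Assignments are written in bold and compared coordinatewise, and $\x|_U$ is the restriction of $\x$ to a set $U$ of variables. A \emph{model} of a Boolean function is an assignment on which it equals $1$. The distance from a real $\alpha$ to the nearest integer is $\|\alpha\|$.

\paragraph{Pseudo-Boolean constraints.}
We work with constraints $w(\x)\ge\theta$, where $w(\x)=\sum_iw_ix_i$ and the weights $w_i$ are positive integers. They define monotone functions. Every PB-constraint takes this form after changing signs, shifting the threshold and complementing some variables. Following \cite{dC}, a \emph{threshold model} is an assignment of weight exactly $\theta$. A model is \emph{minimal} if no smaller assignment is a model.

\paragraph{Read-$k$ {\NNF}.}
An {\NNF} is a single-output circuit of binary {\AND} and {\OR} gates whose leaves are literals or constants. Its \emph{size} is its number of nodes, and it \emph{encodes} the function it computes. For a variable $v$, let $\deg_v$ be $1$ at the leaves $v$ and $\neg v$, and $0$ at the other leaves. At an {\OR} gate $\deg_v$ is the maximum over the two inputs, and at an {\AND} gate it is the sum. The circuit is \emph{read-$k$} if $\deg_v\le k$ at the output for every $v$. This is the syntactic notion of \cite{Jukna}; we do not treat the more permissive semantic notion also defined there.

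A variable $v$ is \emph{conflict-free} if no {\AND} gate has $v$ in the subcircuit of one input and $\neg v$ in that of the other. A {\wDNNF} is an {\NNF} in which all variables are conflict-free. The {\DNNF}s are exactly the read-$1$ {\NNF}s, and they are all {\wDNNF}s.

\begin{example}
The circuit $(x_1\vee x_2)\wedge(x_1\vee x_3)$ encodes $2x_1+x_2+x_3\ge2$. It is a read-$2$ {\wDNNF} and not a {\DNNF}.
\end{example}

Replacing a leaf by a constant increases neither size nor degrees, and creates no conflict. The next observation is well known for {\DNNF}s \cite{Krieger}.

\begin{lemma}\label{lem:neg}
Let an {\NNF} $D$ encode a monotone function $f$, and let $v$ be conflict-free in $D$. Replacing the leaves $\neg v$ by $1$ gives a circuit that still encodes $f$.
\end{lemma}
\begin{proof}
No model is lost. Suppose the new circuit accepts $\z$. Unfold it into a tree, keeping one true input at each {\OR} gate and both inputs at each {\AND} gate. Consider the same tree in $D$. If it has no leaf $\neg v$, then $D$ accepts $\z$. Otherwise it has no leaf $v$, since the two leaves would meet at an {\AND} gate. Then $D$ accepts $\z$ with $v$ set to $0$, and $f(\z)=1$ by monotonicity.
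\end{proof}

\section{Reduction to Conjunctions of Factors}

A small {\DNNF} yields a cover of its function by few rectangles \cite{BCMS}. For read-$k$ circuits we use longer conjunctions instead. The next lemma combines the cutting of computation paths in \cite{BRS} with the gate quotients of \cite{VSBR}.

\begin{lemma}\label{lem:factors}
Let $D$ be a read-$k$ {\NNF} of size $S$ encoding $f$. Let $X$ be a set of $N$ of its variables, and let $2\le\Delta\le N$. There is a family of at most $2S^2$ Boolean functions, called \emph{factors}, each with a \emph{scope} of at most $\Delta$ variables of $X$, such that:
\begin{enumerate}
\item[(i)] a factor does not depend on the variables of $X$ outside its scope, and is monotone in each variable whose negation does not occur in $D$;
\item[(ii)] each model of $f$ satisfies a conjunction of at most $4kN/\Delta$ factors that implies $f$, and in which no variable lies in more than $k$ scopes.
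\end{enumerate}
\end{lemma}
\begin{proof}
Put $d(g)=\sum_{v\in X}\deg_v(g)$. A path of wires from a node $g$ down to a node $h$ leaves one \emph{side input} unused at each {\AND} gate before $h$. Let $[g:h]$ be the disjunction, over all such paths, of the conjunction of the side inputs. In particular $[g:g]=1$. Then $[g:h]\wedge h$ implies $g$. Along a path $\deg_v$ never increases, and it drops whenever $v$ occurs in a side input. So $[g:h]$ depends only on variables with $\deg_v(g)>\deg_v(h)$.

We take two kinds of factors:
\begin{itemize}
\item the nodes $g$ with $d(g)\le\Delta$, with scope $\{v\in X:\deg_v(g)>0\}$;
\item the functions $[g:h]$ with $h$ reachable from $g$ and $d(g)-d(h)\le\Delta/2$, with scope $\{v\in X:\deg_v(g)>\deg_v(h)\}$.
\end{itemize}
There are at most $2S^2$ of them, their scopes have size at most $\Delta$, and (i) holds.

Fix a model $\z$, and call a node \emph{large} if $d>\Delta$ there. We claim that each node $g$ true under $\z$ is implied by a conjunction of factors true under $\z$, in which each $v$ lies in at most $\deg_v(g)$ scopes. Moreover, the conjunction has one factor if $g$ is not large, and at most $4d(g)/\Delta-1$ factors otherwise. At the output, where $d\le kN$, this gives (ii).

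We use induction on $d(g)$. If $g$ is not large, it is a factor. Otherwise, walk down from $g$ through true nodes with $d\ge d(g)-\Delta/2$ for as long as possible. The last node $h$ has $d(h)>1$, so it is a gate. Select both its inputs if it is an {\AND} gate, and one true input otherwise. The selected nodes are true, they have $d<d(g)-\Delta/2$, and together they imply $h$. Their degrees in any $v$ add up to at most $\deg_v(h)$.

Conjoin $[g:h]$, which is true under $\z$, with the conjunctions obtained for the selected nodes. The result implies $g$ and meets the bound on scopes. According as zero, one or two selected nodes are large, the number of factors is at most
\[
3,\qquad 2+\frac{4(d(g)-\Delta/2)}{\Delta}-1,\qquad\text{or}\qquad 1+\frac{4d(g)}{\Delta}-2 .
\]
Each of these is at most $4d(g)/\Delta-1$.
\end{proof}

\section{Covering the Threshold Models}

We now describe the core of the hard constraints. It needs only one property of the weights.

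\begin{definition}
Weights $w_1,\dots,w_N\in[Q]$ on $X=\{x_1,\dots,x_N\}$ are \emph{$(\delta,Q)$-dispersed} if, for every $R\subseteq X$ with $|R|\ge\delta N$ and every integer $a$, at most a fraction $2/Q$ of the assignments to $R$ have weight $a$.
\end{definition}

In this section we fix such weights, with $\delta\le1/4$ and $N\ge4$. Let $\theta=\sum_iw_i$, and let $L$ be the integer with $NQ<2^L\le2NQ$. The \emph{core constraint} $F$ is
\begin{equation}\label{eq:core}
\sum_{i=1}^Nw_ix_i+\sum_{j=0}^{L-1}2^jy_j\ \ge\ \theta .
\end{equation}
It has $2^N$ threshold models, namely the pairs $(\x,\y(\x))$ in which $\y(\x)$ is the binary expansion of $\theta-w(\x)$.

Half of $\x$ tells little about $\y(\x)$. Indeed, let $\x$ be uniformly random, let $U\subseteq X$ have size at most $N/2$, and let $E\subseteq\{0,1\}^L$. Dispersion on $X\setminus U$ gives, for every assignment $\mathbf u$ to $U$,
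\begin{equation}\label{eq:flat}
\Pr\big[\,\y(\x)\in E\ \big|\ \x|_U=\mathbf u\,\big]\ \le\ \frac{2|E|}{Q}\ \le\ 4N\,\frac{|E|}{2^L}.
\end{equation}

\begin{definition}
Let $\y$ be an assignment to $(y_j)_{j\in J}$, for a finite set $J$ of integers. Obtain $\y^{[j]}$ from $\y$ by setting position $j$ to $0$ and all lower positions of $J$ to $1$. Position $j$ of $\y$ is \emph{critical} for a function $\varphi$ if $y_j=1$ and $\varphi(\y^{[j]})=0$.
\end{definition}

\begin{example}
Let $\varphi=y_2\wedge(y_1\vee y_0)$. In the model $(y_2,y_1,y_0)=(1,0,1)$, positions $2$ and $0$ are critical. In the model $(1,1,0)$, only position $2$ is.
\end{example}

Few models have many critical positions. The proof is in the spirit of the coding argument of \cite{PPZ}.

\begin{lemma}\label{lem:critical}
A monotone function $\varphi$ of $(y_j)_{j\in J}$ has at most $2^{|J|-s}$ models with $s$ or more critical positions.
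\end{lemma}
\begin{proof}
Generate a random assignment from the highest position to the lowest. At position $j$, evaluate $\varphi$ on the bits chosen so far, followed by $0$ and then by $1$s. If the value is $0$, force $y_j=1$. Otherwise toss a fair coin.

Follow this process along a model of $\varphi$. By monotonicity, no position where the model has a $0$ is forced. So the forced positions are exactly the critical ones. A model with at least $s$ of them is therefore generated with probability at least $2^{s-|J|}$, and these probabilities add up to at most $1$.
\end{proof}

\begin{lemma}\label{lem:main}
Let $D$ be a read-$k$ {\NNF} of size $S$ encoding $F$, in which $t\ge8\ln(8N)$ of the variables $y_j$ are conflict-free. Then $16NS^2\ge2^{t/(32k)}$.
\end{lemma}
\begin{proof}
Let $J$ be the set of indices of these $t$ variables. By Lemma~\ref{lem:neg} we may assume that their negations do not occur. Apply Lemma~\ref{lem:factors} with $\Delta=N/2$. Once $\x$ and the $y_j$ with $j\notin J$ are fixed, each factor is a monotone function of $(y_j)_{j\in J}$. Critical positions refer to this function. Put $s=t/(32k)$, and say that a factor \emph{captures} $(\x,\y)$ if it accepts this assignment with at least $s$ critical positions.

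We first show that at least half of the threshold models are captured. By Hoeffding's inequality, at most a fraction $e^{-t/8}$ of all $\y$ have fewer than $t/4$ ones in $J$. By \eqref{eq:flat} with $U=\emptyset$, this happens for at most a fraction $4Ne^{-t/8}\le1/2$ of the threshold models. Let $(\x,\y)$ be any other threshold model. It satisfies a conjunction of at most $8k$ factors that implies $F$. For each $j\in J$ with $y_j=1$, the assignment $(\x,\y^{[j]})$ has weight at most
\[
\theta-2^j+\sum_{i<j}2^i=\theta-1 ,
\]
so one of these factors rejects it. There are at least $t/4$ such $j$. Hence a single factor rejects at least $s$ of these assignments, and it captures $(\x,\y)$.

Now fix a factor, with scope $U$. Whether it captures $(\x,\y)$ depends only on $\x|_U$ and $\y$. For fixed $\x|_U$, apply Lemma~\ref{lem:critical} under each assignment to the $y_j$ with $j\notin J$. It shows that at most a fraction $2^{-s}$ of all $\y$ lead to capture. By \eqref{eq:flat}, the factor captures at most a fraction $4N2^{-s}$ of the threshold models. Summing over the factors gives $2S^2\cdot4N2^{-s}\ge1/2$.
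\end{proof}

Without conflict-free variables we return to rectangles. The random colouring in the next proof comes from \cite{BJS}, and the exchange of half-assignments from \cite[Lemma~1]{dC}.

\begin{lemma}\label{lem:general}
Suppose $2^{-k-1}\ge\delta$ and $N\ge k2^{k+5}$, and put $r=k^22^{k+6}$. If a read-$k$ {\NNF} of size $S$ encodes $F$, then $(3S^2)^r\ge Q/(8N)$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:factors} with $\Delta=N/(k2^{k+4})$. The conjunctions in (ii) have at most $r$ factors, so there are at most $(3S^2)^r$ of them. It suffices to show that each one, say $T$, accepts at most $2^N\cdot8N/Q$ threshold models.

Colour the factors of $T$ red or blue by independent fair coins. Put a variable of $X$ in $A$ if all scopes containing it are red, and in $B$ if they are all blue. A variable in no scope goes to $A$ or to $B$ by a coin of its own. Both $|A|$ and $|B|$ have the same mean $\mu\ge2^{-k}N$. The placement of a variable is independent of that of all but at most $k\Delta$ variables, so both variances are at most $k\Delta\mu$. By Chebyshev's inequality, each set is smaller than $\mu/2$ with probability at most $4k\Delta/\mu\le1/4$. We can thus fix disjoint sets $A$ and $B$, each of size at least $\delta N$, such that no scope meets both.

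Fix all variables outside $A\cup B$, including $\y$. Then $T$ becomes $\rho_1(\x|_A)\wedge\rho_2(\x|_B)$. All the threshold models it accepts have the same weight on $A$. Otherwise, take two with different weights, and combine the lighter $A$-part with the $B$-part of the other model. This gives a model of $T$ of weight below $\theta$, which is impossible. The weight on $B$ is then constant too, so by dispersion there are at most $2^{|A|+|B|}(2/Q)^2$ such models. Summing over the values of the fixed variables gives at most $2^N2^L\cdot4/Q^2\le2^N\cdot8N/Q$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}

The last ingredient is a construction of dispersed weights with $Q$ exponential in $N$. We state it, deduce the theorem, and then prove it. In this section, implied constants may depend on $\delta$ but not on $k$.

\begin{lemma}\label{lem:weights}
Fix $0<\delta\le1/4$. For all large $N$ one can compute, in time polynomial in $N$, an integer $Q$ with $2^{\Omega(N)}\le Q\le2^N$ and $(\delta,Q)$-dispersed weights $w_1,\dots,w_N$.
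\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $N=\lfloor\delta n/2\rfloor$. Take the weights of Lemma~\ref{lem:weights}, with $\theta$ and $L$ as in \eqref{eq:core}. Then $L=\Omega(n)$, and $L\le n-N$ for large $n$. The constraint $f_n$ has threshold $\theta$, the variables $x_i$ with weights $w_i$, and $n-N$ \emph{slack} variables whose weights run cyclically through $2^0,\dots,2^{L-1}$. Each power is used at least once and at most $2n/L$ times. If we keep one slack variable for each power and set the others to $0$, we obtain $F$.

Let $D$ be a read-$k$ {\NNF} of size $S$ encoding $f_n$. With all slack variables at $0$, $f_n$ is the conjunction of the $x_i$. So $S\ge N$.

In case (a), at least $\delta n/2$ slack variables are conflict-free. They carry $t\ge\delta L/4=\Omega(n)$ different powers. Restrict $D$ to $F$, keeping a conflict-free variable for each of these powers. For large $n$, Lemma~\ref{lem:main} gives
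\[
S^4\ \ge\ 16NS^2\ \ge\ 2^{t/(32k)},
\]
so $S\ge2^{\Omega(n/k)}$.

In case (b), $k$ is bounded in terms of $\delta$, and so is the number $r$ of Lemma~\ref{lem:general}. That lemma, applied to any restriction of $D$ to $F$, gives $S\ge2^{\Omega(n)}$.
\end{proof}

To prove Lemma~\ref{lem:weights} we use small multiples of inverses of primes. This idea is due to Ajtai, Iwaniec, Koml\'os, Pintz and Szemer\'edi \cite{AIKPS}. We choose the multipliers greedily.

\begin{proof}[Proof of Lemma~\ref{lem:weights}]
Fix a prime $K\ge56/\delta$. Let $Q=K^{\lfloor c_0N\rfloor}$, for a small rational $c_0>0$ chosen below. Let $m$ be least with $m!\ge Q$, so that $m\log m=O(\log Q)$. Let $\mathcal P$ consist of the first $K^2m$ primes other than $K$. Its largest element $P$ is $m^{O(1)}$ by Chebyshev's estimate. Call a real $\alpha$ \emph{generic} if $\|h\alpha\|\ge1/(2P)$ for all integers $1\le h<K$.

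\emph{Step 1: inverses of primes.} Let $\bar p$ be an inverse of $p\in\mathcal P$ modulo $Q$. We claim that, for each integer $\xi\not\equiv0\pmod Q$, the number $\xi\bar p/Q$ is generic for all but a fraction $1/K$ of the primes in $\mathcal P$.

For $1\le h<K$, let $\xi_h\equiv h\xi\pmod Q$ with $|\xi_h|\le Q/2$. It is non-zero because $h$ is invertible modulo $Q$. A product of $m$ distinct primes is at least $m!\ge Q$, so $\xi_h$ has fewer than $m$ prime divisors. Thus all but at most $Km$ primes of $\mathcal P$ divide no $\xi_h$. For such a prime, write $p\bar p=1+uQ$. Then $p\nmid u$ and
\[
\frac{\xi_h\bar p}{Q}=\frac{\xi_hu}{p}+\frac{\xi_h}{pQ}.
\]
The first term is at distance at least $1/p$ from the integers, and the second has absolute value at most $1/(2p)$. This proves the claim.

\emph{Step 2: multipliers.} Put $H=KP$. Let $\alpha$ be generic and let $s$ be uniform in $[H]$. Summing a geometric series gives $|\mathbb E\,e^{2\pi\mathrm ihs\alpha}|\le1/(2H\|h\alpha\|)\le1/K$ for $0<|h|<K$. Hence
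\[
\mathbb E\,\Big|\sum_{h=0}^{K-1}e^{2\pi\mathrm ihs\alpha}\Big|^2\le2K .
\]
If $\|s\alpha\|\le1/(6K)$, every term of the sum has real part at least $1/2$, and the square is at least $K^2/4$. So this event has probability at most $8/K$.

Let $G=12KH$, and consider the grid of multiples of $1/G$ modulo $1$. Call $s\in[H]$ \emph{bad} for a grid point $\alpha'$ if $\|s\alpha'\|\le1/(8K)$. Let $\Gamma$ be the set of grid points for which at most a fraction $8/K$ of $[H]$ is bad. If $\alpha'$ is a grid point nearest to a generic $\alpha$, then $\|s\alpha-s\alpha'\|\le1/(24K)$ for all $s\in[H]$. It follows that $\alpha'\in\Gamma$, and that $\|s\alpha\|\ge1/(12K)$ whenever $s$ is not bad for $\alpha'$.

Choose $\ell=\lceil K\log G\rceil$ multipliers $s_1,\dots,s_\ell\in[H]$ one at a time. Each choice minimises $\sum_{\alpha'\in\Gamma}2^{b(\alpha')}$, where $b(\alpha')$ counts the choices made that are bad for $\alpha'$. A random choice would multiply this sum by at most $1+8/K$ in expectation, so the best choice does no worse. At the end, every $\alpha'\in\Gamma$ satisfies
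\[
b(\alpha')\le\log G+\ell\log(1+8/K)\le13\ell/K .
\]

\emph{Step 3: the weights.} List the representatives in $[Q]$ of $s_i\bar p$, for $i\in[\ell]$ and $p\in\mathcal P$, keeping repetitions. The list has length $K^2m\ell=O(\log Q)$, which is at most $N$ if $c_0$ is small enough. Let $\xi\not\equiv0\pmod Q$. By Steps 1 and 2, all but a fraction $14/K$ of the entries $v$ satisfy $\|\xi v/Q\|\ge1/(12K)$.

Obtain $w_1,\dots,w_N$ by running cyclically through the list. Then $\|\xi w_i/Q\|<1/(12K)$ for at most $28N/K\le\delta N/2$ indices $i$. For $|R|\ge\delta N$ and any integer $a$, Fourier inversion modulo $Q$ gives
\[
\Pr[w(\x|_R)=a]\le\frac1Q\sum_{\xi=0}^{Q-1}\prod_{x_i\in R}\Big|\cos\frac{\pi\xi w_i}{Q}\Big|\le\frac1Q+\Big(\cos\frac{\pi}{12K}\Big)^{\delta N/2}.
\]
If $c_0$ is small enough, the last term is at most $1/Q$, and $Q\le2^N$. The construction takes polynomial time because $P$, $H$ and $G$ are polynomial in $N$.
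\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}

It suffices to build circuits without negations for non-constant constraints with positive weights. Complementing variables afterwards leaves each variable with a single sign, so the result is a {\wDNNF}.

Part (a) follows from the next lemma with $\beta=2^{\lceil b/k\rceil}$. The construction is the digit-by-digit evaluation behind \cite{BW,BBR}, carried out in a larger base.

\begin{lemma}\label{lem:digits}
If each weight has at most $k$ non-zero digits in base $\beta\ge2$, then the constraint has a negation-free read-$k$ {\NNF} of size $O(kn^2\beta)$.
\end{lemma}
\begin{proof}
Write the weights and the threshold with digits $w_{i,h}$ and $\theta_h$, for $0\le h<m$. Start a register $\rho$ at $0$. In round $h=0,\dots,m-1$, add $w_{i,h}x_i$ to it for each $i$ with $w_{i,h}\ne0$, and then replace $\rho$ by $\lfloor(\rho-\theta_h)/\beta\rfloor$. The final value is $\lfloor(w(\x)-\theta)/\beta^m\rfloor$, which is non-negative exactly on the models. The register lies in $[-1,n]$ between rounds and in $[-1,n\beta]$ throughout.

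There are at most $kn$ additions. For each of them and each reachable value of the register, create a node stating that the run from there ends with a non-negative value. Suppose the addition reads $x_i$, and let $g_0$ and $g_1$ be the nodes or constants reached next for $x_i=0$ and $x_i=1$. All instructions are non-decreasing in $\rho$, so $g_0$ implies $g_1$. The node can thus be computed as $g_0\vee(x_i\wedge g_1)$. Each variable takes part in at most $k$ additions, so the circuit is read-$k$.
\end{proof}

For part (b) we round inequalities to equations, as in \cite{HP}. We then replace each long equation by a sum of squares with short values, as in \cite{CFL,ALW}. The remaining difficulty is that different passes of a negation-free circuit may rely on different subsets of the input. We handle it by processing the weights in decreasing order.

\begin{proof}[Proof of Theorem~\ref{thm:upper}(b)]
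Every threshold function on $n$ variables can be written with integer weights and threshold of $O(n\log n)$ bits \cite{MTT}. Take such a representation of the constraint $f$, drop the irrelevant variables, and sort so that $w_1\ge w_2\ge\dots\ge1$. Put $\sigma=\lceil\sqrt n\log n\rceil$.

For each minimal model $\x$ we build a negation-free read-$k$ circuit $C_\x$ that accepts $\x$ and implies $f$. It will have size $2^{n/k+O(k\sigma)}$, and it will be determined by $f$ and $O(k^2\sigma)$ further bits. The disjunction of the distinct circuits $C_\x$ then proves the theorem.

\emph{Rounding.} Let $\nu$ be the last index with $x_\nu=1$, so that $\theta\le w(\x)<\theta+w_\nu$. Cut $[\nu]$ into consecutive blocks $B_1,\dots,B_\kappa$ of size $\lceil n/k\rceil$, the last one possibly shorter. Then $\kappa\le k$. Let $\mu_j$ be the least weight in $B_j$. For an assignment $\z$, let $\z^j$ agree with $\z$ on $B_1\cup\dots\cup B_j$ and be $0$ elsewhere. Note that $|w(\x^j)-\theta|\le n\mu_j$ for $j\in[\kappa]$.

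Put $\lambda_j=\mu_j/(2n)$ for $j<\kappa$. Put $\lambda_\kappa=2^\tau/n$, where $2^\tau\le w(\x)-\theta+1<2^{\tau+1}$. Define $a_j(\p)=\sum_{i\le\nu}\lfloor w_i/\lambda_j\rfloor p_i$. The integer $a_j(\x^j)$ is within $3n^2$ of $\theta/\lambda_j$, so it is specified by $O(\log n)$ bits given $\nu$ and $\tau$.

\emph{Sums of squares.} Write $\lfloor w_i/\lambda_j\rfloor$ in base $2^\sigma$, with $O(\sqrt n)$ digits $a_{j,i,h}$. Let $c_{j,h}=\sum_ia_{j,i,h}x^j_i$. These are the column sums in the long addition that produces $a_j(\x^j)$. They are determined by its result and its carries, each of which lies in $\{0,\dots,n\}$. So they are specified by $O(\sigma)$ bits for each $j$. Define
\[
q_j(\p)=\sum_h\Big(\sum_ia_{j,i,h}\,p_i-c_{j,h}\Big)^2 .
\]
Its values on assignments have $O(\sigma)$ bits, and $q_j(\x^j)=0$. If $q_j(\p)=0$, then $a_j(\p)=a_j(\x^j)$, and hence
\begin{equation}\label{eq:round}
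w(\p)>w(\x^j)-n\lambda_j .
\end{equation}

\emph{The circuit.} An assignment $\p$ that is $0$ outside $B_1\cup\dots\cup B_j$ \emph{passes test $j$} if:
\begin{enumerate}
\item[(T1)] it has as many ones as $\x$ in each of $B_1,\dots,B_j$;
\item[(T2)] $q_l(\p)-q_l(\p^{j-1})=q_l(\x^j)-q_l(\x^{j-1})$ for all $j\le l\le\kappa$;
\item[(T3)] $j=1$, or $w(\p|_{B_j})\ge\lambda_{j-1}\lfloor w(\x|_{B_j})/\lambda_{j-1}\rfloor$.
\end{enumerate}
The integer part in (T3) is at most $2n^2$, and there are at most $k^2$ right-hand sides in (T2). So all the tests together are specified by $O(k^2\sigma)$ bits.

Once $\p|_{B_j}$ is fixed, the quadratic terms in (T2) cancel. Test $j$ then reduces to at most $2k$ linear equations with coefficients of $O(\sigma)$ bits. It is therefore computed by an {\OBDD} of size $2^{n/k+O(k\sigma)}$, which reads and remembers $\p|_{B_j}$ and then maintains the partial sums.

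Replace each decision node, on a variable $v$ and with successors $g_0$ and $g_1$, by $g_0\vee(v\wedge g_1)$. The result is a negation-free read-$1$ circuit that accepts $\z$ exactly when some $\p\le\z$ passes test $j$. Let $C_\x$ be the conjunction of these $\kappa$ circuits. It is read-$k$, and it accepts $\x$ because $\x^j$ passes test $j$.

\emph{Soundness.} Suppose $C_\x$ accepts $\z$, and let $\p_i\le\z$ pass test $i$. By (T1), $\z$ has at least as many ones as $\x$ in every block. Let $B_j$ be the first block in which it has more, and let $j=\kappa$ if there is none. By (T1) again, $\p_i=\z^i$ for $i<j$, and $(\p_j)^{j-1}=\z^{j-1}$. So the equations (T2) with $l=j$ in tests $1,\dots,j$ telescope to $q_j(\p_j)=q_j(\x^j)=0$.

If $j=\kappa$, then \eqref{eq:round} gives $w(\z)\ge w(\p_\kappa)>w(\x)-2^\tau\ge\theta-1$, so $\z$ is a model. If $j<\kappa$, the extra one in $B_j$ and \eqref{eq:round} give
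\[
w(\z^j)\ge w(\p_j)+\mu_j>w(\x^j)+\mu_j/2 .
\]
For each $i>j$, (T3) gives $w(\z|_{B_i})\ge w(\x|_{B_i})-\lambda_{i-1}$, and $\lambda_{i-1}\le\lambda_j$. These losses total at most $n\lambda_j=\mu_j/2$. Hence $w(\z)\ge w(\x)\ge\theta$.
\end{proof}

\end{document}
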